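\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{The Variability of an Arbitrary Model:\\ A General Law for the Bias-Variance Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear model with $p$ parameters costs $\sigma^2p$ in variance. Other models are widely believed to obey a similar rule, and the problem is to say what replaces $p$. We define a width $J_k(\Theta)$ that depends only on the geometry of the parameter set, and prove that it governs the tradeoff. No estimator with variance $\sigma^2k$ has worst-case bias below $J_k(\Theta)$. Conversely, for every convex $\Theta$, some estimator with variance $\Lambda\sigma^2k$ has bias at most $J_k(\Theta)$ plus a multiple of the usual statistical error. The same is true of every non-convex $\Theta$ once it is thickened by that error. In Gaussian regression, $\Lambda$ is any number above one. With a larger constant the law holds for general independent observations, including generalized linear and Cox models, and for Gaussian time series. The bounds are nonasymptotic, with constants free of the dimension. We evaluate the width for subset selection and bound it for VC classes. In both cases the logarithm that appears in the risk can be removed from the variance.
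\end{abstract}

\noindent\textbf{Keywords:} Bias-Variance Tradeoff $\cdot$ Model Complexity $\cdot$ Model Misspecification $\cdot$ Cram\'er-Rao Inequality $\cdot$ Kirszbraun Extension Theorem $\cdot$ Cox Regression $\cdot$ ARMA $\cdot$ VC Dimension

\section{Introduction}
The maxim that complexity is paid for in variance guides nearly all model selection. Barr, Shaw and Sobel \cite{BSS} examined it for nested regression models by means of eigenvalue interlacing. They suggested that variance is tied to complexity in any modeling procedure, neural networks and decision trees included. To make that a theorem, one needs a measure of complexity for an arbitrary model, a variance bound that no estimator escapes, and an estimator that meets the bound.

Parts of this program are known. Low \cite{Low} found the exact tradeoff for a single linear functional in Gaussian noise. Hero, Fessler and Usman \cite{HFU} and Eldar \cite{Eldar} optimized the Cram\'er-Rao bound under a constraint on the gradient of the bias, with attainment in linear Gaussian models or asymptotically in fixed dimension. Ben-Haim and Eldar \cite{BE} optimized it over bias functions to bound the Bayes risk. The closest work is that of Derumigny and Schmidt-Hieber \cite{DSH}. They gave general tools for lower bounds and applied them to H\"older and Sobolev balls, boundary estimation and sparse vectors. In the other direction, Kur, Putterman and Rakhlin \cite{KPR} bounded the variance of least squares on a convex class by the minimax risk. Chakraborty, Luo and Barber \cite{CLB} determined the related price of stability in several particular problems. To our knowledge, matching bounds for a general model have not been available. We supply them here.

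\subsection{The Bias-Variance Tradeoff of an Arbitrary Estimator}
Let $\HH$ be a separable Hilbert space with norm $|\cdot|$. The data $X$ has law $P_\theta$ and density $p_\theta$, with $\theta$ in a closed convex set $S\subset\HH$, the \textsc{saturated model}. If $\HH$ is infinite-dimensional we take $S$ compact. The \textsc{nested model} is any nonempty $\Theta\subset S$, for instance the functions computed by a network of a given architecture. The choice $\Theta=S$ is allowed.

For an $\HH$-valued estimator $\delta=\delta(X)$, write $\var_\theta(\delta)=E_\theta|\delta-E_\theta\delta|^2$ and
$$
\bias(\delta)=\sup_{\theta\in\Theta}|E_\theta\delta-\theta|,\qquad
\var(\delta)=\sup_{\theta\in S}\var_\theta(\delta).
$$
Thus variance is counted even when the nested model is misspecified. The \textsc{tradeoff curve} is
$$
B(v,\Theta)=\inf\{\bias(\delta):\var(\delta)\le v\}.
$$
For convex $\Theta$ our main result reads
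$$
J_k(\Theta)\le B(\sigma^2k,\Theta),\qquad
B(\Lambda\sigma^2k,\Theta)\le J_k(\Theta)+C\eps\qquad\text{for all }k\ge0.
$$
Here $\sigma$ is the noise level, $\eps$ is the Le Cam--Birg\'e estimation rate, and $J_k$ is the width of Definition \ref{def:J}. Theorems \ref{thm:G}, \ref{thm:I} and \ref{thm:T} give the full statements, which cover every $\Theta$.

The first inequality is a form of the Cram\'er-Rao bound. The main contribution is the second. It rests on the fact that the rate $\eps$ can always be attained by a Lipschitz function of suitably encoded data.

\section{The Specification of a Model}
We treat three frameworks.
\begin{enumerate}
\item[(G)] \textsc{Gaussian regression.} $X=\theta+\sigma Z$, where $\HH$ is $\R^n$ or $\ell^2$ and $Z$ has independent standard normal coordinates.
\item[(I)] \textsc{Independent observations.} $X=(X_1,\dots,X_n)$ has independent components with densities $p_{\theta,i}$. Put $h(\theta,\theta')^2=\sum_i\int(\sqrt{p_{\theta,i}}-\sqrt{p_{\theta',i}})^2$. The numbers $\sigma,\kappa>0$ are such that
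$$
h(\theta,\theta')\le\frac{|\theta-\theta'|}{2\sigma}\ \text{ on }S,\qquad
h(\theta,\theta')\ge\frac{|\theta-\theta'|}{\kappa\sigma}\ \text{ on }\Theta.
$$
\item[(T)] \textsc{Gaussian time series.} $X\sim N(0,\theta)$, where each $\theta\in S$ is an $n\times n$ covariance matrix with eigenvalues in $[1/\kappa,\kappa]$. Here $\HH$ is the space of symmetric matrices, $|\theta|^2=n^{-1}\tr\theta^2$ and $\sigma=1/(\kappa\sqrt n)$.
\end{enumerate}
In all three,
\begin{equation}\label{eq:hell}
\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^2}\le\frac{|\theta-\theta'|}{2\sigma}\qquad(\theta,\theta'\in S).
\end{equation}
In (G), the square of the left side is $2-2e^{-|\theta-\theta'|^2/(8\sigma^2)}$. In (I), squared Hellinger distance is subadditive over products. In (T), the Fisher information in a direction $Q$ is $\frac12\tr\big((\theta^{-1}Q)^2\big)\le|Q|^2/\sigma^2$, and we integrate along a segment.

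\textsc{Estimation.} Following Le Cam \cite{LeCam} and Birg\'e \cite{Birge}, define the \textsc{resolution} $\eps$ as the infimum of the $t\ge\sigma$ with this property: for all $s\ge t$, the part of $\Theta$ in any ball of radius $2s$ can be covered by at most $e^{t^2/\sigma^2}$ balls of radius $s$. The property persists as $t$ grows, and $\eps$ is finite. For convex models in (G), the minimax risk is of order $\min(\eps,\operatorname{diam}\Theta)^2$; see Neykov \cite{Neykov}.

\subsection{Model Complexity}
For a matrix or an operator, $\|\cdot\|$ denotes the Frobenius (Hilbert-Schmidt) norm.

\begin{definition}\label{def:J}
For real $k\ge0$, let $\M_k$ be the set of $C^1$ maps $m:\HH\to\HH$ with $\|Dm(x)\|^2\le k$ for all $x$. The \textsc{Jacobian width} of $\Theta$ is
$$
J_k(\Theta)=\inf_{m\in\M_k}\ \sup_{x\in\Theta}|m(x)-x|.
$$
\end{definition}

An orthogonal projection of rank $p$ belongs to $\M_p$, so $k$ acts as a number of parameters. The width increases with $\Theta$. Averaging maps shows that it is convex in $\sqrt k$.

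For a ball of radius $\rho$ in a $p$-dimensional subspace, $J_k=\rho(1-\sqrt{k/p})_+$. A multiple of the projection attains this value. Conversely, if $m\in\M_k$ moves the ball by at most $b$, the divergence theorem in the subspace gives $p-\sqrt{kp}\le pb/\rho$. So a linear model of dimension $p$ has $J_k=\infty$ for $k<p$ and $J_k=0$ for $k\ge p$, which recovers the classical count.

We use Rademacher's theorem freely: a Lipschitz map from a finite-dimensional convex set into a Hilbert space is differentiable almost everywhere \cite{BL}. Derivatives and null sets refer to the affine hull. We write $\Pi_K$ for the projection onto a closed convex set $K$; it is $1$-Lipschitz.

\begin{claim}\label{cl:smooth}
Let $K\subset\HH$ be closed, convex and finite-dimensional. Let $f:K\to\HH$ be Lipschitz with $\|Df\|^2\le k$ a.e. Then $f\circ\Pi_K$ is a uniform limit of maps in $\M_k$.
\end{claim}
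\begin{proof}
Let $V$ be the affine hull of $K$ and let $x_0$ be a relative interior point. For $0<a<1$, the set $K_a=(1-a)K+ax_0$ keeps a positive distance from the relative boundary. Mollifying $f$ at a scale below both that distance and $a$ gives a smooth $f_a$ near $K_a$ with $\|Df_a\|^2\le k$. On $V$, the maps $x\mapsto f_a((1-a)\Pi_Kx+ax_0)$ obey the same bound a.e. They converge locally uniformly to $f\circ\Pi_K$ as $a\to0$, so the bound passes to the weak derivative of the limit. Now mollify $f\circ\Pi_K$ on $V$ and compose with $\Pi_V$, noting that $\Pi_K=\Pi_K\circ\Pi_V$.
\end{proof}

\section{Bias-Variance in General Models}
We begin with the lower bound. The following version of the Cram\'er-Rao inequality asks for no regularity beyond \eqref{eq:hell}.

\begin{claim}\label{cl:CR}
Suppose that \eqref{eq:hell} holds and $v=\var(\delta)<\infty$. Then $f(\theta)=E_\theta\delta$ is Lipschitz on $S$. On each finite-dimensional closed convex $K\subset S$,
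$$
\sigma^2\|Df(\theta)\|^2\le\var_\theta(\delta)\quad\text{a.e.}
$$
\end{claim}
\begin{proof}
Put $s_\theta=\sqrt{p_\theta}$ and $g=\delta-f(\theta)$. Then
\begin{equation}\label{eq:diff}
f(\theta')-f(\theta)=\int g\,(s_{\theta'}+s_\theta)(s_{\theta'}-s_\theta).
\end{equation}
By Cauchy-Schwarz, $\Delta=|f(\theta')-f(\theta)|$ satisfies $\Delta\le(2\sqrt v+\Delta)|\theta-\theta'|/(2\sigma)$. Subdividing segments shows that $f$ is $(\sqrt v/\sigma)$-Lipschitz.

Take $\theta\in K$ at which both $f$ and $s$ are differentiable. As $\theta'\to\theta$, the functions $gs_{\theta'}$ stay bounded in $L^2$ and converge locally in measure to $gs_\theta$. Hence they converge weakly. So \eqref{eq:diff} gives $Df=2G\circ Ds$, where $Gu=\int gs_\theta u$. Finally, $\|G\|^2=\var_\theta(\delta)$, and $Ds$ has operator norm at most $1/(2\sigma)$.
\end{proof}

Now suppose that $\var(\delta)\le\sigma^2k$, and fix $\zeta>0$. Take $K=S$ in finite dimension, and otherwise let $K$ be the convex hull of a finite $\zeta$-net of $S$. The two claims give $m\in\M_k$ within $\zeta$ of $f\circ\Pi_K$. Thus $|m(\theta)-\theta|\le\zeta+\sqrt k\,\zeta+\bias(\delta)$ on $\Theta$. Letting $\zeta\to0$, we obtain in all three frameworks
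\begin{equation}\label{eq:lower}
B(\sigma^2k,\Theta)\ge J_k(\Theta).
\end{equation}

\subsection{The Variance of a Lipschitz Estimator}
To reverse \eqref{eq:lower}, we apply a nearly optimal $m\in\M_k$ to a pilot estimator $T$. Accuracy of $T$ is not enough, since all of its error might lie in a direction that $m$ preserves. We need a Lipschitz pilot. The tool is \textsc{Kirszbraun's Extension Theorem}, proved in \cite{BL}.

\begin{theorem}[Kirszbraun]
An $L$-Lipschitz map from any subset of a Hilbert space into another Hilbert space extends to an $L$-Lipschitz map on the whole space.
\end{theorem}

Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW} used extension from a net to build stable approximation schemes. We extend instead from the data that are typical of each net point.

For $t\ge\eps$, let $\N$ be a maximal subset of $\Theta$ with pairwise distances above $4t$. Every $\theta\in\Theta$ is within $4t$ of $\N$. A ball of radius $2t$ holds at most one point of $\N$. Iterating the covering property at $2t$ therefore shows that
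\begin{equation}\label{eq:count}
\text{a ball of radius $jt$ holds at most $e^{4jt^2/\sigma^2}$ points of $\N$}\qquad(j=1,2,\dots).
\end{equation}

\begin{definition}
An \textsc{encoding} at scale $t$, with constants $c,A_0,\Lambda>0$, consists of a random vector $\xi\in\R^M$ computed from $X$ and auxiliary randomness, a number $L>0$, and Borel sets $G_{uv}\subset\R^M$, one for each ordered pair $u,v\in\N$ with $|u-v|\ge A_0t$. They must satisfy:
\begin{enumerate}
\item[(E1)] $P_\theta(\xi\notin G_{uv})\le4e^{-c|u-v|^2/\sigma^2}$ whenever $\theta\in\Theta$ and $|\theta-u|\le4t$;
\item[(E2)] $|u-v|\le L|y-y'|$ whenever $y\in G_{uv}$ and $y'\in G_{vu}$;
\item[(E3)] $\var\big(m(T(\xi))\big)\le\Lambda\sigma^2k$ for every $L$-Lipschitz $T:\R^M\to\HH$, every $k$ and every $m\in\M_k$.
\end{enumerate}
\end{definition}

Write $\Theta_r=\{x\in S:\dist(x,\Theta)\le r\}$.

\begin{claim}\label{cl:upper}
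Suppose that encodings exist at all scales $t\ge\eps$, with the same constants. Then there is $C=C(c,A_0,\Lambda)$ such that the following hold for all $k\ge0$.
\begin{enumerate}
\item[(i)] Let $r=C\big(\eps+\sigma\sqrt{\log(1+k)}\big)$. If $b>J_k(\Theta_r)$, some estimator has $\var(\delta)\le\Lambda\sigma^2k$ and $\bias(\delta)\le b+r$.
\item[(ii)] If $\Theta$ is closed and convex and $b>J_k(\Theta)$, some estimator has $\var(\delta)\le\Lambda\sigma^2k$ and $E_\theta|\delta-\theta|^2\le(b+C\eps)^2$ on $\Theta$.
\end{enumerate}
\end{claim}
\begin{proof}
\emph{The pilot.} Let $A\ge A_0$ be an integer. For $u\in\N$, let $G_u$ be the intersection of the $G_{uv}$ over $v\in\N$ with $|u-v|\ge At$. If $\theta\in\Theta$ and $|\theta-u|\le4t$, then \eqref{eq:count} and (E1) give
$$
P_\theta(\xi\notin G_u)\le\sum_{j\ge A}4e^{(4(j+1)-cj^2)t^2/\sigma^2}\le\tfrac12e^{-t^2/\sigma^2}.
$$
Since $t\ge\sigma$, the last step holds once $A$ is large in terms of $c$.

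In the Hilbert space $\R^M\oplus\ell^2(\N)$, consider the map
$$
\big(y,(At/L)e_u\big)\longmapsto u\qquad(u\in\N,\ y\in G_u).
$$
It is $L$-Lipschitz. For $|u-v|\ge At$ this is (E2), and for $0<|u-v|<At$ the second components are already far enough apart. Let $F$ be a Kirszbraun extension. Then $|F(y,0)-u|\le At$ for $y\in G_u$. Put $T(y)=\Pi_SF(y,0)$, with $\Pi_\Theta$ in place of $\Pi_S$ for part (ii). The map $T$ is $L$-Lipschitz, and with $C_0=A+4$,
\begin{equation}\label{eq:pilot}
P_\theta\big(|T(\xi)-\theta|>C_0t\big)\le\tfrac12e^{-t^2/\sigma^2}\qquad(\theta\in\Theta).
\end{equation}

\emph{From probability to bias.} Let $U$ have variance at most $v$, and let $|U-a|\le\rho$ on an event $G$ of probability $1-q\ge\frac12$. Since $E[(U-EU)1_G]=-E[(U-EU)1_{G^c}]$, Cauchy-Schwarz gives $|E[U\mid G]-EU|\le2\sqrt{qv}$. Hence
\begin{equation}\label{eq:mean}
|EU-a|\le\rho+2\sqrt{qv}.
\end{equation}

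\emph{Part (i).} Take $t=\eps+\sigma\sqrt{\log(1+k)}$ and $C\ge C_0+2\sqrt\Lambda$. Choose $m\in\M_k$ that moves $\Theta_r$ by at most $b$, and put $U=m(T(\xi))$. By (E3), $\var(U)\le\Lambda\sigma^2k$. Outside an event of probability at most $1/(2+2k)$, we have $T(\xi)\in\Theta_r$ and $|U-\theta|\le b+C_0t$. By \eqref{eq:mean}, the bias is at most $b+C_0t+2\sqrt\Lambda\,\sigma\le b+r$.

\emph{Part (ii).} Take $t=\eps$. The function $\varphi(x)=(|x-\theta|^2+\sigma^2)^{1/2}$, multiplied by a unit vector, lies in $\M_1$. So $\varphi(T(\xi))$ has variance at most $\Lambda\sigma^2$. By \eqref{eq:pilot} and \eqref{eq:mean}, its mean is at most $C_0\eps+\sigma+2\sqrt\Lambda\,\sigma$. Thus $E_\theta|T(\xi)-\theta|^2\le C^2\eps^2$ for large enough $C$. Choose $m\in\M_k$ that moves $\Theta$ by at most $b$, and put $U=m(T(\xi))$. Then (E3) bounds the variance, and $|U-\theta|\le b+|T(\xi)-\theta|$ always.

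In both parts take $\delta=E[U\mid X]$. This keeps the mean and increases neither variance nor risk.
\end{proof}

\section{Comparing Variance with Complexity in Regression}
Consider framework (G) and fix $\Lambda>1$. Let $\xi=X$. When $\HH=\ell^2$ the net is finite, and we keep only the component of $X$ in its span. Put $L=\sqrt\Lambda$, $\eta=1-1/L$, $A_0=16/\eta$ and
$$
G_{uv}=\{y:\langle y-u,v-u\rangle\le\tfrac\eta2|u-v|^2\}.
$$
If $|\theta-u|\le4t$, then $\langle\theta-u,v-u\rangle\le\frac\eta4|u-v|^2$. The normal tail bound gives (E1) with $c=\eta^2/32$.

For $y\in G_{uv}$ and $y'\in G_{vu}$ we have $\langle y'-y,v-u\rangle\ge(1-\eta)|u-v|^2$, which gives (E2).

Lastly, the Gaussian Poincar\'e inequality \cite{BLM}, summed over the coordinates of $m\circ T$, gives
$$
\var_\theta\big(m(T(\xi))\big)\le\sigma^2E_\theta\|Dm(T(\xi))\,DT(\xi)\|^2\le\sigma^2L^2k.
$$
This is (E3), and it holds for every mean $\theta\in\HH$. Combining \eqref{eq:lower} with Claim \ref{cl:upper} yields our first main result.

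\begin{theorem}\label{thm:G}
For each $\Lambda>1$ there is a constant $C$, depending on nothing else, such that the following hold in framework (G) for every $\Theta\subset S$ and every $k\ge0$.
\begin{enumerate}
\item[(a)] $B(\sigma^2k,\Theta)\ge J_k(\Theta)$.
\item[(b)] If $\Theta$ is closed and convex, then $B(\Lambda\sigma^2k,\Theta)\le J_k(\Theta)+C\eps$.
\item[(c)] In general, $B(\Lambda\sigma^2k,\Theta)\le J_k(\Theta_r)+r$, where $r=C\big(\eps+\sigma\sqrt{\log(1+k)}\big)$.\qed
\end{enumerate}
\end{theorem}

Note that $r\le2C\eps$ whenever $1+k\le e^{\eps^2/\sigma^2}$, which includes every variance budget $\sigma^2k\le\eps^2$. Also, (a) applies to $\Theta_r$. So the theorem locates the tradeoff curve of any model, up to a change of order $\eps$ in the model and in the bias.

The constant is sharp. For a fixed compact convex $\Theta\subset\ell^2$ we have $\eps\to0$ as $\sigma\to0$, and $J_k$ is continuous in $k>0$ by convexity. Hence
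$$
\lim_{\sigma\to0}B(\sigma^2k,\Theta)=J_k(\Theta)\qquad(k>0).
$$

For convex models we can also give the best risk at every variance budget. Let $R(v)$ be the infimum of $\sup_\Theta E_\theta|\delta-\theta|^2$ over estimators with $\var(\delta)\le v$, so that $R(\infty)$ is the minimax risk.

\begin{corollary}\label{cor:risk}
In framework (G), let $\Theta$ be closed and convex. For all $k\ge0$ and $\Lambda>1$,
$$
\sqrt{R(\sigma^2k)}\ge\max\big\{J_k(\Theta),\sqrt{R(\infty)}\big\},\qquad
\sqrt{R(\Lambda\sigma^2k)}\le J_k(\Theta)+C(\Lambda)\sqrt{R(\infty)}.
$$
\end{corollary}
\begin{proof}
The first bound follows from (a). For the second, use either Claim \ref{cl:upper}(ii) or a constant estimator. It remains to recall why $\min(\eps,\operatorname{diam}\Theta)^2\le CR(\infty)$.

If $\eps<2\sigma$, this is the two-point bound. Otherwise the covering property fails at $t=\eps/2$. So for some $s\ge t$, more than $e^{t^2/\sigma^2}$ points of $\Theta$ have pairwise distances in $(s,4s]$. By convexity we may contract them to distances in $(c_0t,4c_0t]$, with $c_0$ a small constant. Their Kullback-Leibler divergences are then at most $t^2/(10\sigma^2)$, and Fano's inequality gives $R(\infty)\ge ct^2$.
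\end{proof}

Along any sequence of convex models, therefore, a rate-optimal estimator with variance $O(\sigma^2k)$ exists if and only if $J_{Ck}(\Theta)^2=O(R(\infty))$ for some constant $C$.

\subsection{A Formula for the Width}
Every map $m$ bounds the width from above. Lower bounds come from integration by parts against a matrix field, as in the weighted van Trees inequality of Gill and Levit \cite{GL}. For convex bodies that method loses nothing. Below, the divergence is taken row by row.

\begin{theorem}
Let $\Theta\subset\R^n$ be compact and convex with nonempty interior. Then
$$
J_k(\Theta)=\sup\Big\{\int\big(\tr\tau-\sqrt k\,\|\tau\|\big)\,dx\ :\ \tau\in C_c^\infty(\operatorname{int}\Theta;\R^{n\times n}),\ \int|\dv\tau|\,dx\le1\Big\}.
$$
\end{theorem}
\begin{proof}
Suppose that $m\in\M_k$ moves $\Theta$ by at most $b$. From $\int\langle I-Dm,\tau\rangle=\int\langle m(x)-x,\dv\tau\rangle$ we get
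\begin{equation}\label{eq:dual}
\int\tr\tau\le\sqrt k\int\|\tau\|+b\int|\dv\tau|.
\end{equation}
So the supremum is at most $J_k(\Theta)$.

Conversely, \eqref{eq:dual} holds by homogeneity when $b$ is the supremum. Apply the Hahn-Banach theorem to the subspace $\{(\tau,\dv\tau)\}$ of $L^1\times L^1$. It gives fields $F$ and $g$, with $\|F\|\le\sqrt k$ and $|g|\le b$ a.e., such that $\int\tr\tau=\int\langle F,\tau\rangle+\int\langle g,\dv\tau\rangle$ for all $\tau$. Thus $x+g(x)$ has weak derivative $F$ and agrees a.e.\ with a Lipschitz map on $\Theta$. Claim \ref{cl:smooth} gives $J_k(\Theta)\le b$.
\end{proof}

\subsection{Subset Selection}
For $x\in\R^n$, let $x_{(1)}\ge x_{(2)}\ge\cdots$ be the ordered absolute values of its coordinates. The error of the best submodel with $k$ variables is $e_k(x)=(\sum_{i>k}x_{(i)}^2)^{1/2}$. Put $e_k(\Theta)=\sup_{x\in\Theta}e_k(x)$. Call $\Theta$ \textsc{solid} if it contains the box $\prod_i[-|\theta_i|,|\theta_i|]$ whenever it contains $\theta$. Sparse vectors, $\ell^q$ balls and Besov sequence balls are solid.

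\begin{theorem}\label{thm:subset}
Let $k\ge1$ be an integer. Every $\Theta\subset\R^n$ satisfies $J_{4k}(\Theta)\le\sqrt2\,e_k(\Theta)$. If $\Theta$ is solid, then also $J_k(\Theta)\ge e_{4k}(\Theta)/(2\pi)$.
\end{theorem}
\begin{proof}
For the upper bound, use the identity map if $n\le2k$. Otherwise soft-threshold at $x_{(2k+1)}$:
$$
f_i(x)=\operatorname{sign}(x_i)\,(|x_i|-x_{(2k+1)})_+.
$$
This map is Lipschitz. Almost everywhere, $Df$ has $2k$ nonzero rows, each with two entries $\pm1$, so $\|Df\|^2=4k$. Moreover $|f(x)-x|^2=2kx_{(2k+1)}^2+e_{2k}(x)^2\le2e_k(x)^2$. Now apply Claim \ref{cl:smooth}.

For the lower bound, take $\theta\in\Theta$ with more than $4k$ nonzero coordinates; other points have $e_{4k}=0$. By continuity there is $a>0$ such that the numbers $c_i=\min(|\theta_i|,a)$ satisfy $Q:=\sum c_i^2=4ka^2$. At most $4k$ coordinates have $|\theta_i|\ge a$, so $Q\ge e_{4k}(\theta)^2$.

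Let the $U_i$ be independent with density $q(u)=\cos^2(\pi u/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Put $x_i=c_iU_i$ and $z_i=-c_iq'(U_i)/q(U_i)$. Then $x\in\Theta$ and $E|z|^2=\pi^2Q$. If $m\in\M_k$ moves $\Theta$ by at most $b$, integration by parts gives
$$
\pi b\sqrt Q\ \ge\ E\langle x-m(x),z\rangle\ =\ Q-E\sum_ic_i^2\,\partial_im_i(x)\ \ge\ Q-a\sqrt{kQ}\ =\ Q/2.\qedhere
$$
\end{proof}

For solid models, then, complexity is the number of variables that must be kept, up to constants and whatever the fitting method.

As an example, let $\Theta=S$ be the unit $\ell^1$ ball and let $\sigma=n^{-1/2}$. Then $J_k\asymp k^{-1/2}$ for $1\le k\le n/8$, while $R(\infty)\asymp\sigma\sqrt{\log n}$ \cite{DJ}. By Corollary \ref{cor:risk}, the least variance of a rate-optimal estimator is of order $R(\infty)/\log n$. So entropy, which governs the risk, can overstate the necessary variance. The term $C\eps$ in Theorem \ref{thm:G} is also needed here. At $k=1/\sigma$, both $\sigma^2k$ and $J_k^2$ are $o(R(\infty))$, so the squared bias must be of order at least $R(\infty)$.

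\section{Generalized Linear Models and Other Independent Data}
In framework (I) the sample space has no geometry, and the data need not satisfy any Poincar\'e inequality. We create both by giving each observation its own coordinate axis and a random weight, in the spirit of the Bayesian bootstrap \cite{Rubin}.

\emph{The encoding.} Since $h^2\le2n$, the set $\Theta$ is bounded, and $\N$ is finite by \eqref{eq:count}. Hellinger distance is the supremum of its values on finite partitions, and these increase under refinement. So we may replace each $X_i$ by its cell in a finite partition and keep
$$
h(u,v)\ge|u-v|/(2\kappa\sigma)\qquad(u,v\in\N).
$$
The upper bound on $h$ survives this replacement. Index the coordinates of $\R^M$ by pairs $(i,x)$, where $x$ is a cell for the $i$th observation. With independent $W_i$ uniform on $[0,1]$, put
$$
\xi=\sum_{i=1}^nW_i\,e_{i,X_i},\qquad L=16\kappa\sigma,\qquad A_0=80\kappa.
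$$
Fix $u,v$ and write $h=h(u,v)$. We use the bounded test function of Baraud and Birg\'e \cite{BB},
$$
\psi(i,x)=\frac{\sqrt{p_{v,i}(x)}-\sqrt{p_{u,i}(x)}}{\sqrt{p_{v,i}(x)}+\sqrt{p_{u,i}(x)}}\in[-1,1],
$$
with $0/0=0$. Let $a_\theta=E_\theta\langle\psi,\xi\rangle=\frac12\sum_{i,x}\psi(i,x)p_{\theta,i}(x)$. Then $a_v-a_u=h^2/2$. Define
$$
G_{uv}=\Big\{y:\ \langle\psi,y\rangle\le a_u+\frac{h^2}8,\quad\sum_{(i,x):\,y(i,x)\ne0}\psi(i,x)^2\le2h^2\Big\}.
$$

\emph{Proof of (E1).} If $|\theta-u|\le4t$, then $h(\theta,u)\le2t/\sigma\le h/20$. Regard $\psi\sqrt{p_\theta}$ as a vector in $\R^M$. We have $|\psi\sqrt{p_u}|\le h$, and therefore $|\psi\sqrt{p_\theta}|\le1.05h$. By Cauchy-Schwarz,
$$
|a_\theta-a_u|\le\tfrac12\,\big|\psi(\sqrt{p_\theta}+\sqrt{p_u})\big|\;h(\theta,u)\le h^2/16.
$$
Under $P_\theta$, both $\sum_iW_i\psi(i,X_i)$ and $\sum_i\psi(i,X_i)^2$ have independent terms bounded by $1$, and variance at most $1.11h^2$. The second sum has mean at most $1.11h^2$. Bernstein's inequality \cite{BLM} gives $P_\theta(\xi\notin G_{uv})\le2e^{-c'h^2}$ with $c'$ universal. This is (E1) with $c=c'/(4\kappa^2)$.

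\emph{Proof of (E2).} Exchanging $u$ and $v$ changes the sign of $\psi$. So for $y\in G_{uv}$ and $y'\in G_{vu}$,
$$
h^2/4\le\langle\psi,y'-y\rangle\le2h\,|y-y'|.
$$
The second step is Cauchy-Schwarz on the union of the two supports. Thus $|u-v|\le2\kappa\sigma h\le L|y-y'|$.

\emph{Proof of (E3).} Let $F=m\circ T$. The vector $\xi-W_ie_{i,X_i}$ does not depend on $(X_i,W_i)$. The Efron-Stein inequality \cite{BLM} therefore gives
$$
\var_\theta F(\xi)\le\sum_iE_\theta\big|F(\xi)-F(\xi-W_ie_{i,X_i})\big|^2.
$$
Fix $X$ and regard $F(\xi)$ as a function of $W\in[0,1]^n$. The map $W\mapsto T(\xi)$ is $L$-Lipschitz, so $\sum_i|\partial F/\partial W_i|^2\le kL^2$ a.e. Every Lipschitz $g$ on $[0,1]$ satisfies $\int_0^1|g(w)-g(0)|^2dw\le\frac12\int_0^1|g'(w)|^2dw$. Applying this in each $W_i$ bounds the sum by $kL^2/2=128\kappa^2\sigma^2k$. Only the independence of the $X_i$ was used.

Claim \ref{cl:upper} and \eqref{eq:lower} now give the second main result.

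\begin{theorem}\label{thm:I}
In framework (I), statements (a), (b) and (c) of Theorem \ref{thm:G} hold with $\Lambda=128\kappa^2$ and $C=C(\kappa)$. The estimators behind (b) and (c) have variance at most $\Lambda\sigma^2k$ under every law with independent $X_1,\dots,X_n$, however badly the model is misspecified.\qed
\end{theorem}

\textsc{Any family of densities.} Under Hellinger loss, the conditions of (I) can always be arranged. Let $\Theta\subset L^2$ be any totally bounded set of square-root densities, and take $n$ i.i.d.\ observations. Let $S$ be the closed convex hull of $\Theta$, and fix $\theta_0\in\Theta$. Assign to $x\in S$ the square-root density $g(x)/|g(x)|$, where $g(x)=x+(1-|x|)\theta_0$. The map $g$ is $2$-Lipschitz, and $|g|\ge2^{-1/2}$ because $x$ and $\theta_0$ are nonnegative. So the assignment is $3$-Lipschitz, and it is the identity on $\Theta$. Hence (I) holds with $\sigma=1/(6\sqrt n)$ and $\kappa=6$.

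\textsc{Generalized linear models.} Let the response, given the covariate $z$, have density $\exp\{y\theta(z)-\Phi(\theta(z))\}$ with $\Phi''>0$. This includes the Gaussian, binomial and Poisson families. Suppose that all $\theta\in S$ take values in one compact interval interior to the natural parameter space. The Hellinger affinity between natural parameters $a$ and $a'$ is
$$
\exp\Big\{\Phi\Big(\frac{a+a'}2\Big)-\frac{\Phi(a)+\Phi(a')}2\Big\}.
$$
By Taylor's theorem, $h(\theta,\theta')^2\asymp n\|\theta-\theta'\|_{L^2(\mu)}^2$. Here $\mu$ is the known covariate law, or the empirical measure of a fixed design. So (I) holds with $\sigma\asymp n^{-1/2}$, and the constants depend only on the family and the interval. The Kullback-Leibler divergence has the same order, so Corollary \ref{cor:risk} carries over, with the present $\Lambda$.

For instance, let $\theta(z)=z^T\beta$ with $z\in[-1,1]^p$, and let the eigenvalues of $\int zz^Td\mu$ lie between two positive constants. Use the Euclidean norm on $\beta$. Let $S$ be the unit $\ell^1$ ball, and let $\Theta$ consist of its points with at most $s$ nonzero coordinates, where $8\le s\le p$. Covering each of the $\binom ps$ subspaces gives $\eps^2\le Cs\log(ep/s)/n$. Theorem \ref{thm:subset} gives $J_{4s}(\Theta_r)\le\sqrt2\,r$. Hence some estimator has
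$$
\bias(\delta)^2\le C\,\frac{s\log(ep/s)}n,\qquad\var(\delta)\le C\,\frac sn.
$$
The search for the right variables is paid for entirely in bias. The order $s/n$ is optimal: since $J_{\lfloor s/8\rfloor}(\Theta)\ge c/\sqrt s$, every estimator with bias below $c/\sqrt s$ has variance at least $c's/n$.

\subsection{Cox Regression}
Let the hazard on $[0,1]$ be $\lambda(t,z)=e^{\theta(t,z)}$, where $\theta(t,z)=g(t)+f(z)$ and both $g$ and $f$ are unknown. Suppose that the functions in $S\subset L^2(dt\otimes\mu)$ are uniformly bounded. Suppose also that censoring is noninformative and independent of survival given $z$, and that the censoring time equals $1$ with conditional probability bounded below.

The log-likelihood ratio of one subject is then bounded, so the squared Hellinger distance is comparable to the Kullback-Leibler divergence. The latter equals
$$
\iint P_\theta(\text{at risk at }t\mid z)\Big(\lambda\log\frac\lambda{\lambda'}-\lambda+\lambda'\Big)\,dt\,d\mu(z)\ \asymp\ |\theta-\theta'|^2.
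$$
Thus Theorem \ref{thm:I} applies with $\sigma\asymp n^{-1/2}$, and Corollary \ref{cor:risk} again carries over. Up to constants, the tradeoff is that of Gaussian regression on the same parameter set.

\subsection{Time Series}
Framework (T) covers every family of centered stationary Gaussian processes whose spectral densities lie between two positive constants. In particular it covers such ARMA models of any order. In terms of autocovariances, the loss is $\sum_{|l|<n}(1-|l|/n)(\gamma_l-\gamma_l')^2$.

Take $\xi=X$ and $A_0=32$. For a pair $u,v$, put $Q=v-u$ and $d=\|Q\|=|u-v|/(\kappa\sigma)$. Define
$$
G_{uv}=\{y\in\R^n:\ y^TQy\le\tr(Qu)+d^2/4,\quad|Qy|^2\le2\kappa d^2\}.
$$
If $|\theta-u|\le4t$, then $|\tr Q(\theta-u)|\le d^2/8$ and $E_\theta|QX|^2\le\kappa d^2$. The matrices $\theta^{1/2}Q\theta^{1/2}$ and $\theta^{1/2}Q^2\theta^{1/2}$ have operator norm at most $\kappa^3$ and Frobenius norm at most $\kappa^2d$. For standard normal $Z$, the Hanson-Wright inequality \cite{RV} states that
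$$
P\big(|Z^THZ-\tr H|>s\big)\le2\exp\big\{-c\min\big(s^2/\|H\|^2,\ s/\|H\|_{\rm op}\big)\big\}.
$$
Applied to these two matrices, it gives (E1) with $c=c(\kappa)$.

For $y\in G_{uv}$ and $y'\in G_{vu}$,
$$
d^2/2\le y'^TQy'-y^TQy=\langle Q(y+y'),y'-y\rangle\le2\sqrt{2\kappa}\,d\,|y-y'|.
$$
This gives (E2) with $L^2=32\kappa^3\sigma^2$. Finally, $N(0,\theta)$ satisfies the Poincar\'e inequality with constant $\kappa$, which gives (E3). We conclude as before.

\begin{theorem}\label{thm:T}
In framework (T), statements (a), (b) and (c) of Theorem \ref{thm:G} hold with $\Lambda=32\kappa^4$ and $C=C(\kappa)$.\qed
\end{theorem}

\subsection{Trees, Networks and Other Classifiers}
The customary measure of complexity for classifiers is the VC dimension. It bounds the Jacobian width with no logarithmic loss. In this subsection, $C$ denotes universal constants.

\begin{theorem}\label{thm:VC}
Let $\Theta\subset L^2(\mu)$ be a class of $\{0,1\}$-valued functions with VC dimension $d\ge1$, where $\mu$ is a probability measure. Let $S$ be its closed convex hull. Then $J_{Cd}(\Theta_r)\le Cr$ for every $r>0$.
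\end{theorem}
\begin{proof}
For $t\le1$, the class is covered by $(2/t)^{Cd}$ balls of radius $t$ \cite{Haussler}. So $S$ is compact. Passing to a dense subclass, we may take $\Theta$ countable. Since $\operatorname{diam}S\le1$, we may assume $r\le1$.

\emph{Step 1.} There is a rule that turns $N$ independent copies of a labeled point $(Z,Y)$, with $Y\in\{0,1\}$, into a $[0,1]$-valued function $\hat f$ such that, for every law of $(Z,Y)$,
\begin{equation}\label{eq:long}
E|\hat f(Z)-Y|\le C\Big(\frac dN+\inf_{f\in\Theta}P(f(Z)\ne Y)\Big).
\end{equation}
This is an agnostic one-inclusion rule in the sense of Long \cite{Long}; we include the argument.

Let $F\subset\{0,1\}^{N+1}$ be the set of patterns of $\Theta$ on $N+1$ points, and let $F_j$ be its Hamming neighborhood of radius $2^j$, for $j\ge0$. If $F_j$ shatters $q$ coordinates, Sauer's lemma gives $2^q\le\binom q{\le d}\binom q{\le2^j}$, so $q\le C(d+2^j)$. By \cite{HLW}, the subgraph of the cube induced by a set of VC dimension $q$ has an orientation with out-degrees at most $q$. Orient each edge of the cube as in the first $F_j$ that contains both its ends. A vertex at distance $\ell$ from $F$ meets edges from at most two levels $j$, both with $2^j\le2(\ell+1)$. Its out-degree is therefore at most $C(d+\ell)$.

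Average over permutations of the coordinates to make the orientation equivariant. The $N$ known labels determine an edge, and we predict the weight with which that edge points to label $1$. By exchangeability, the expected error is the expected out-degree of the true label vector divided by $N+1$. This gives \eqref{eq:long}.

\emph{Step 2.} For $x\in S$, draw $Z\sim\mu$ and let $P(Y=1\mid Z)=\sin^2(\pi x(Z)/2)$. A sample of size $N$ satisfies \eqref{eq:hell} with $\sigma=1/(\pi\sqrt N)$. For $f\in\Theta$ we have $P(f(Z)\ne Y)\le\frac{\pi^2}4|x-f|^2$. Since $(\hat f-f)^2\le|\hat f-f|$ pointwise, \eqref{eq:long} gives
$$
E|\hat f-x|^2\le C\big(d/N+\dist(x,\Theta)^2\big).
$$
Let $g_j(x)=E\hat f$ for $N=4^jd$. Let $K$ be the convex hull of a finite $r$-net of $S$. By Claim \ref{cl:CR}, each $g_j$ is Lipschitz, and
$$
|g_j(x)-x|\le C\big(2^{-j}+\dist(x,\Theta)\big),\qquad
\|Dg_j(x)\|^2\le Cd\big(1+4^j\dist(x,\Theta)^2\big)\ \text{ a.e.\ on }K.
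$$

\emph{Step 3.} Put $\rho(x)=\max\{\dist(x,\Theta),r\}\in[r,1]$. Write $\log_2(1/\rho(x))=j+a$, with $j$ an integer and $0\le a<1$. Define $g(x)=(1-a)g_j(x)+ag_{j+1}(x)$. This map is Lipschitz, and $|g(x)-x|\le C\rho(x)$. Because $\rho$ is $1$-Lipschitz, almost everywhere on $K$ we have
$$
\|Dg\|\le C\sqrt d+\frac{|g_{j+1}-g_j|}{\rho\log2}\le C'\sqrt d.
$$
The map $g\circ\Pi_K$ moves $\Theta_r$ by at most $Cr$, and Claim \ref{cl:smooth} finishes the proof.
\end{proof}

Now suppose that $n\ge d$ inputs are drawn from a known $\mu$ and labeled by some $f\in\Theta$, with each label flipped with probability $1/4$. Extend the model to $x\in S$ by $P(Y=1\mid Z)=\frac14+\frac12x(Z)$. Then (I) holds with $\sigma\asymp n^{-1/2}$ and a universal $\kappa$. Theorems \ref{thm:I} and \ref{thm:VC} give an estimator of $f$ with risk at most
$$
C(\eps^2+d/n)\le C'd\log(en/d)/n,
$$
and with variance at most $Cd/n$ under every law of independent data. For some classes the logarithm in the risk is unavoidable \cite{MN}. It is never needed in the variance.

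\subsection{A Closing Remark}
The link between complexity and variance anticipated in \cite{BSS} thus holds in all three frameworks, with complexity measured by the Jacobian width.

The results have three limits. First, they resolve the bias only to within a multiple of $\eps$. If a much smaller bias is demanded, \eqref{eq:lower} remains valid but need not be sharp, as the bounds for sparse vectors in \cite{DSH} show. Second, the constant $\Lambda$ is sharp only in Gaussian regression. Third, the estimators are built from nets and Lipschitz extensions, and we make no claim that they can be computed efficiently.

\end{document}
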